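# Matching ALSO-X#: Lower Bounds and Nearly Optimal Algorithms for Distributionally Robust Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALSO-X#, proposed by Jiang and Xie, is a bilevel approximation of a distributionally robust chance constrained program (DRCCP). Its value is never worse than that of the conditional value-at-risk (CVaR) approximation, and it is implemented by bisection. We ask what it costs any algorithm to find a nearly feasible point that attains this value. We work with a compact deterministic set, the type ∞-Wasserstein ambiguity set, and $N$ samples, of which an integer number $k=\varepsilon N$ may be violated.

We show that every such feasible DRCCP has a small lifting on which ALSO-X# is exact to any prescribed accuracy. When the deterministic set is accessed through convex programs, a deterministic algorithm needs $\varepsilon\binom Nk-1$ of them in the worst case to match ALSO-X#, while $\binom Nk$ solve the DRCCP itself. On explicit polytopes, it is NP-hard to improve on the CVaR approximation at all, even if ALSO-X# is exponentially better and 99% of the samples may be violated.

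The weak form of ALSO-X#, which omits one sign constraint, is much cheaper. Let $\rho$ be $k$ divided by the relative constraint tolerance. The weak form can be matched with $O(\rho)$ programs. Over a convex set, $O(\sqrt\rho)$ times a logarithmic conditioning factor suffice. Both exponents are optimal. Under type $q<\infty$, matching the weak form is NP-hard even if the radius may shrink by any constant factor.

## 1 Introduction

We study the distributionally robust chance constrained program

$$v^*=\min_{x\in\mathcal X}\Big\{c^\top x:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\big\{a_i(x)^\top\tilde\xi\le b_i(x),\ \forall i\in[I]\big\}\ge1-\varepsilon\Big\}.\tag{1}$$

Here $\mathcal X\subseteq\mathbb R^n$, $\varepsilon\in(0,1)$, and the maps $a_i:\mathbb R^n\to\mathbb R^m$ and $b_i:\mathbb R^n\to\mathbb R$ are affine. The DRCCP is called *single* if $I=1$.

Jiang and Xie [9] introduced two bilevel approximations of (1), ALSO-X# and weak ALSO-X#. Under type ∞-Wasserstein ambiguity, they proved that the values satisfy

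$$v^*\le v^{A\#}\le v^{A\underline{\#}}\le v^{\mathrm{CVaR}}.\tag{2}$$

The last value takes one convex program over $\mathcal X$ to compute. We determine how much work is needed to reach the two values in the middle.

### 1.1 Wasserstein Ambiguity Set

Let $\mathcal P_q(\theta)$ be the set of distributions on $\mathbb R^m$ within type $q$-Wasserstein distance $\theta$ of the empirical distribution of $\zeta^1,\dots,\zeta^N$. Transport is measured in a norm with dual $\|\cdot\|_*$. Except in Section 6, we take $\mathcal P=\mathcal P_\infty(\theta)$. Define the *scenario values* and the violation count

$$g_j(x)=\max_{i\in[I]}\big\{\theta\|a_i(x)\|_*+a_i(x)^\top\zeta^j-b_i(x)\big\},\qquad V_\delta(x)=\big|\{j:g_j(x)>\delta\}\big|.$$

Then the chance constraint in (1) reads $V_0(x)\le\varepsilon N$ [9, equation (2)]. Our standing assumption is:

**A1.** The set $\mathcal X$ is nonempty and compact, $k=\varepsilon N$ is an integer, and $|g_j|\le R$ on $\mathcal X$ for a known $R>0$.

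An instance is *polyhedral* if its data are rational, $\mathcal X$ is a polytope, and the norm is $\ell_1$ or $\ell_\infty$. It is *explicit* if, in addition, the inequalities of $\mathcal X$ are part of the input.

### 1.2 Relevant Literature

Chance constrained programs are NP-hard to solve [13] and hard to approximate [22], which motivates the CVaR approximation [15]. ALSO-X originates in [1] and was analyzed in [8]. The paper [9] introduced ALSO-X#, gave sufficient conditions for its exactness, and asked for approximation guarantees.

Later work has concentrated on solution quality. ALSO-X and the CVaR approximation can be arbitrarily far from optimal [3]. ALSO-X# has been combined with scenario-wise scaling [2] and compared with sequential convex approximation [20]. These results leave open whether the value $v^{A\#}$ can be attained efficiently. We know of no earlier bounds on this question.

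The closest complexity result is due to Sugishita and Carvalho [19]; see also [11]. They prove that bilevel linear programming is NP-hard with one upper-level variable. We borrow their idea, also present in [5], of letting a scalar parameter run through all binary vectors. It rests on the existence of exponentially long parametric paths [12, 14].

Our setting requires more in three respects. The lower-level objective must be the loss of the same constraints that the upper level checks. A competing algorithm need not return a lower-level optimum, and it may violate the constraints. Finally, optimal exponents require an encoding whose numerical range is nearly as small as possible.

### 1.3 Contributions

Under A1 we prove the following.

(i) Every feasible DRCCP has a lifting with one more sample on which ALSO-X and both forms of ALSO-X# are within any prescribed $\tau>0$ of $v^*$ (Theorem 1).

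(ii) On explicit instances with $v^{A\#}\le2^{-N/2}$ and $v^{\mathrm{CVaR}}=1$, it is NP-hard to find a feasible point of cost below 1. Hardness persists if almost all samples may be violated (Theorem 2). In an oracle model, matching ALSO-X# is unconditionally as expensive as complete enumeration, up to a factor of about $\varepsilon$ (Theorem 3). Both results also hold for ALSO-X.

(iii) With constraint tolerance $\delta$ and $\rho=kR/\delta$, the number of convex programs needed to match weak ALSO-X# has exponent $1/2$ in $\rho$ for convex $\mathcal X$, up to a conditioning factor. The exponent is 1 for general $\mathcal X$. Under the Strong Exponential Time Hypothesis (SETH), $1/2$ is also the optimal running-time exponent on explicit instances (Theorems 4 and 5).

(iv) Under type $q<\infty$, even weak ALSO-X# is NP-hard to match with a constant tolerance (Theorem 6).

The lower bounds are worst-case statements. They use specially built sets $\mathcal X$, whose coefficients have polynomial bit length but vary exponentially in magnitude.

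**Organization.** Section 2 defines the methods and the notion of matching. Section 3 builds the lifting. Sections 4 and 5 treat ALSO-X# and its weak form. Section 6 covers finite $q$, and Section 7 concludes.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $y_+=\max\{y,0\}$. The indicator vector of a set $J$ is $\mathbf 1_J$. The sorted scenario values are $g_{(1)}(x)\ge\dots\ge g_{(N)}(x)$.

## 2 Matching ALSO-X#

### 2.1 The Three Bilevel Approximations

For $r\in[N]$, let

$$L_r(x,\beta)=r\beta+\sum_{j\in[N]}(g_j(x)-\beta)_+,\qquad T_r(x)=\min_\beta L_r(x,\beta)=\sum_{j\le r}g_{(j)}(x).$$

These functions are convex, and $T_k/k$ is the CVaR of the scenario values [16]. Hence $v^{\mathrm{CVaR}}=\min\{c^\top x:x\in\mathcal X,\ T_k(x)\le0\}$.

For a budget $t$, the lower-level problem is

$$\min\{L_k(x,\beta):\ x\in\mathcal X,\ c^\top x\le t,\ \beta\in\mathcal B\}.\tag{3}$$

ALSO-X uses $\mathcal B=\{0\}$, ALSO-X# uses $\mathcal B=(-\infty,0]$, and weak ALSO-X# uses $\mathcal B=\mathbb R$.

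A method *accepts* $t$ if some optimal solution of (3) has $V_0(x)\le k$. Its value, denoted $v^A$, $v^{A\#}$ or $v^{A\underline{\#}}$, is the infimum of the accepted budgets. An accepted budget is *firmly accepted* if every optimal solution has $V_0(x)\le k$. Our lower bounds use firm acceptance, so they do not depend on how ties in (3) are broken.

The algorithms in [8, 9] search for $t$ by bisection. However, the accepted budgets need not form an interval.

**Example 1.** Take $\mathcal X=[0,1]$, $c=1$, $N=2$, $k=1$, $g_1(x)=2-2x$ and $g_2(x)=x-1/4$. After minimizing over $\beta\le0$, the objective of (3) is $g_1+(g_2)_+$, which is strictly decreasing. So ALSO-X# accepts exactly $[0,1/4]\cup[1,\infty)$, and $v^{A\#}=0$. Bisection on $[0,1]$ returns 1. ⋄

### 2.2 What Does It Mean to Match a Method?

Example 1 could be repaired by a better search. To cover every such repair, we allow the output to be any point of $\mathcal X$.

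**Definition 1.** Let $\delta\in(0,R]$ and $\rho=kR/\delta$. An algorithm *$\delta$-matches* a method with value $v$ if, whenever $v<\infty$, it returns $x\in\mathcal X$ with $c^\top x\le v$ and $V_\delta(x)\le k$.

The tolerance can be read as a smaller radius. If $\|a_i(x)\|_*\ge\underline a>0$ for all $i$ and $\delta\le\theta\underline a$, then $V_\delta(x)\le k$ makes $x$ feasible at radius $\theta-\delta/\underline a$.

Besides running time, we count *calls*. A call specifies a closed convex set $\mathcal C$ and a convex function $f:\mathbb R^n\to\mathbb R$. It returns a minimizer of $f$ over $\mathcal X\cap\mathcal C$, or reports that this set is empty. The algorithm knows all data except $\mathcal X$, which it accesses only through calls. For example, (3) takes one call once $\beta$ is minimized out.

Our upper bounds allow any minimizer to be returned. Our lower bounds hold when the lexicographically smallest one is returned.

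## 3 Exactness: Every DRCCP Has a Lifting That ALSO-X# Solves

The construction adds a scenario with two tasks. It cancels the loss of the other scenarios, and it steers the lower level through all possible sets of discarded samples as $t$ increases.

### 3.1 A Cube That Enumerates Subsets

For $w=(p,z)\in\mathbb R^\ell\times\mathbb R^\ell$, put $\sigma_0=0$ and $\sigma_i=p_i-z_i$. Consider the Klee–Minty-type cube

$$Q_\ell=\{w\ge0:\ p_i+z_i=\sigma_{i-1}+2^{i-1},\ \forall i\in[\ell]\}.$$

By induction, $|\sigma_i|\le2^i-1$ and $p_i+z_i\ge1$ on $Q_\ell$.

For $S\subseteq[\ell]$, let $w^S$ be the unique point of $Q_\ell$ with $z_i=0$ for $i\in S$ and $p_i=0$ for $i\notin S$. Its other coordinates are integers and are at least 1. The function

$$\Delta_S(w)=\sum_{i\in S}z_i+\sum_{i\notin S}p_i$$

is nonnegative on $Q_\ell$ and vanishes only at $w^S$. With $A=2^\ell-1$, define the affine functions

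$$D=A-\sigma_\ell,\qquad\lambda=\frac{D}{2^{\ell+1}},\qquad E=\sum_{i\in[\ell]}\big(2^i\sigma_{i-1}+4^{i-1}\big),\qquad F=E-2A\sigma_\ell+A^2.$$

**Lemma 1.**

(a) On $Q_\ell$ we have $0\le\lambda<1$ and $0\le F<4^{\ell+1}$. Both functions vanish at $w^{[\ell]}$.

(b) If $w\in Q_\ell$ and $\lambda(w)\ge\lambda(w^S)$, then $F(w)\ge F(w^S)+4\Delta_S(w)$.

(c) Let $M\le\ell$ and $J\subseteq[M]$. Divide $[0,1]$ into $2^{\ell-M}$ equal closed intervals. Each of them contains $\lambda(w^S)$ for some $S$ with $S\cap[M]=J$.

*Proof.* For $w,w'\in Q_\ell$, the defining equations give

$$\sigma_i\sigma_i'=(\sigma_{i-1}+2^{i-1})(\sigma_{i-1}'+2^{i-1})-2(p_iz_i'+z_ip_i').$$

Summing over $i$ yields $2\sigma_\ell\sigma'_\ell=E(w)+E(w')-4\sum_i(p_iz_i'+z_ip_i')$. Equivalently,

$$F(w)+F(w')=2D(w)D(w')+4\sum_{i\in[\ell]}(p_iz_i'+z_ip_i').\tag{4}$$

Taking $w'=w$ shows that $F\ge D^2$, with equality at every $w^S$. Also $E\le3\sum_i4^{i-1}<4^\ell$ and $|\sigma_\ell|\le A$, with $\sigma_\ell=A$ at $w^{[\ell]}$. This proves (a).

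Now take $w'=w^S$ in (4) and subtract $2F(w^S)=2D(w^S)^2$. Since the nonzero coordinates of $w^S$ are at least 1,

$$F(w)-F(w^S)\ge2D(w^S)\big(D(w)-D(w^S)\big)+4\Delta_S(w).$$

This proves (b).

For (c), and for each $i\ge M$, divide $[-2^i,2^i]$ into blocks of length $2^{M+1}$. We claim that the interior of every block contains $\sigma_i(w^S)$ for some $S$ with $S\cap[M]=J$. For $i=M$ there is only one block. The value $\sigma_i(w^S)$ depends only on $S\cap[i]$, and $\sigma_{i+1}=\pm(\sigma_i+2^i)$ according to whether $i+1\in S$. These two maps carry the blocks at level $i$ onto all blocks at level $i+1$, so the claim follows by induction.

Thus the integer $D(w^S)+1=2^\ell-\sigma_\ell(w^S)$ can be placed strictly between any two consecutive multiples of $2^{M+1}$ in $[0,2^{\ell+1}]$. This gives (c). ∎

Identity (4) is a version of the folding factorization of squared distance matrices used by Hrubeš [6].

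### 3.2 Steered Instances

Any variables $s_0,\dots,s_M\in[0,R]$ can be made the scenario values of a single DRCCP, for any $\theta\ge0$. Use the $\ell_1$ transport norm and set

$$a_1=(s_0,\dots,s_M,R),\qquad b_1=\theta R.\tag{5}$$

Then $\|a_1\|_*=R$, and the sample equal to the unit vector of coordinate $s_j$ has scenario value $s_j$.

Fix integers $1\le k_0<M\le2\ell$ and $B\ge1$, and numbers $\kappa>0$, $W>0$ and $u_0$. Let $\mu(w)$ be either the constant 2 or the function $\lambda(w)$. A *steered instance* minimizes the variable $u$. Its deterministic set is compact and is defined by

$$\begin{aligned}&w\in Q_\ell,\qquad u=u_0-W\lambda(w),\qquad0\le s_j\le\min\{w_j,\mu(w)\}\quad\forall j\in[M],\\&Bs_0=\kappa F(w)+\sum_{j\in[M]}(\mu(w)-s_j),\end{aligned}\tag{6}$$

together with arbitrary *side constraints*, which may involve further variables.

The instance has $M$ *ordinary* scenarios with values $s_1,\dots,s_M$, and $B$ scenarios with value $s_0$. Of these $M+B$ scenarios, $k_0+B$ may be violated. Unless stated otherwise, $u=1-\lambda(w)$.

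All scenario values are nonnegative. If $\mu=2$ and $B=1$, then $s_0\ge1$, because $s_1\le w_1\le1$.

**Lemma 2.** Suppose that the deterministic set of a steered instance contains a point with $w=w^S$, and that at most $k_0$ of $w_1^S,\dots,w_M^S$ are positive. Then ALSO-X and ALSO-X# firmly accept $t=u_0-W\lambda(w^S)$. If $\kappa\ge1$, so does weak ALSO-X#.

*Proof.* By (6), the scenario values sum to $H(w)=M\mu(w)+\kappa F(w)$. The budget constraint says $\lambda(w)\ge\lambda(w^S)$, so Lemma 1(b) gives

$$H(w)\ge H(w^S)+4\kappa\Delta_S(w).\tag{7}$$

The given point, with $\beta=0$, has lower-level objective $H(w^S)$. Every point with $w=w^S$ has at most $k_0+B$ positive scenario values. It therefore suffices to show that the objective exceeds $H(w^S)$ whenever $w\ne w^S$.

**Case I: $\beta\le0$.** The objective equals $H(w)+(M-k_0)|\beta|$, and (7) applies.

**Case II: $\beta$ is free and $\kappa\ge1$.** Choose $J\subseteq[M]$ of size $k_0$ that contains every $j\in[M]$ with $w_j^S>0$. The objective is at least the sum of any $k_0+B$ scenario values. Hence it is at least

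$$Bs_0+\sum_{j\in J}s_j=H(w)-\sum_{j\in[M]\setminus J}s_j\ge H(w)-\Delta_S(w)\ge H(w^S)+3\Delta_S(w).\qquad∎$$

### 3.3 The Lifting

**Theorem 1.** Consider a DRCCP satisfying A1, with known finite bounds $\underline v\le v^*\le\overline v$, and let $\tau>0$. One can construct a single DRCCP with $N+1$ samples, of which $k+1$ may be violated, such that:

(a) its deterministic set is obtained from $\mathcal X$ by adding $O\big(N+\log(2+(\overline v-\underline v)/\tau)\big)$ variables and convex constraints;

(b) each of its feasible points projects to a feasible point of the original DRCCP of no greater cost;

(c) all three methods firmly accept a budget in $[v^*,v^*+\tau]$.

*Proof.* Take the steered instance with $M=N$, $k_0=k$, $B=\kappa=1$, $\mu=2$ and

$$u_0=\overline v+\tau,\qquad W=u_0-\underline v,\qquad\ell=N+\lceil\log_2(2W/\tau)\rceil.$$

The side constraints are $x\in\mathcal X$, $c^\top x\le u$, and $g_j(x)\le Rs_j$ for $j\in[N]$, where $g_j$ and $R$ belong to the original instance. This gives (a).

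Since $s_0\ge1$, a feasible point has at most $k$ positive ordinary values. This gives (b).

Let $x^*$ be optimal for the original DRCCP, and let $J=\{j:g_j(x^*)>0\}$. The intervals of Lemma 1(c) correspond to intervals of $u$ that have length at most $\tau/2$ and cover $[\underline v,\overline v+\tau]$. One of them lies within $[v^*,v^*+\tau]$. So some $S$ with $S\cap[N]=J$ has its budget in this range. The choice $x=x^*$, $w=w^S$ and $(s_1,\dots,s_N)=\mathbf 1_J$ satisfies all constraints. Lemma 2 gives (c). ∎

The exactness results of [9, Section 5] assume that the loss and the constraint depend on a single linear form. Theorem 1 shows that, after lifting and up to $\tau$, exactness needs no such structure. The difficulty of the DRCCP has moved into the search for $t$.

## 4 ALSO-X# Cannot Be Matched Efficiently

### 4.1 Improving on the CVaR Approximation Is NP-hard

We use a theorem of Dinur, Guruswami, Khot and Regev [4, Section 1 and Lemmas 4.2–4.3]. For every $d\ge3$ and $\eta>0$ for which the two cases are disjoint, it is NP-hard to distinguish the following for a $d$-uniform hypergraph on $M$ vertices:

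- some vertex cover has size at most $(\frac1{d-1}+\eta)M$;
- every vertex cover has size at least $(1-\eta)M$.

As noted in [4], the vertex weights in their construction are removed by duplicating vertices.

**Theorem 2.** Fix rationals $\varepsilon_0\in(0,1/2)$ and $\theta\ge0$, and let $C=8/\varepsilon_0$. Consider explicit single DRCCPs satisfying A1 with $R=C$, $\varepsilon\le\varepsilon_0$, costs in $[0,1]$, and $v^{\mathrm{CVaR}}=1$. It is NP-hard to distinguish the following cases.

(a) ALSO-X and ALSO-X# firmly accept some $t\le2^{-N/2}$.

(b) For every $\delta\ge0$, every $x\in\mathcal X$ with $c^\top x<1-C\delta$ has $V_\delta(x)>(1-\varepsilon_0)N$.

*Proof.* Let $\gamma=\varepsilon_0/2$ and $d=\lceil1/\gamma\rceil+2$, so that $d\le C$ and $1/(d-1)<\gamma$. By [4], it is NP-hard to distinguish $d$-uniform hypergraphs with a cover of size at most $\gamma M$ from those whose covers all have size at least $(1-\gamma)M$. We may assume that $\gamma M\ge1$ and that there is at least one edge.

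**Step I: the instance.** Take the steered instance with

$$\ell=2M,\qquad k_0=B=\lfloor\gamma M\rfloor,\qquad\kappa=4^{-\ell-1},\qquad\mu=\lambda.$$

For each edge $e$, add the side constraint $\sum_{j\in e}s_j\ge\lambda(w)$. The instance has polynomial size. It has $N=M+B\le(1+\gamma)M$ and $\varepsilon=2B/N\le\varepsilon_0$. The ordinary values are at most 1, and $s_0\le(M+1)/B\le C$.

Because the scenario values are nonnegative, the CVaR constraint holds exactly when they all vanish. An edge constraint then forces $\lambda=0$, that is, cost 1. By Lemma 1(a), the point $w=w^{[\ell]}$, $s=0$ satisfies all constraints. Thus $v^{\mathrm{CVaR}}=1$.

**Step II: a small cover gives (a).** Let $J$ be a cover with $|J|\le k_0$. Lemma 1(c) gives $S$ with $S\cap[M]=J$ and $\lambda(w^S)\ge1-2^{-M}$. The choice $w=w^S$ and $(s_1,\dots,s_M)=\lambda(w^S)\mathbf 1_J$ satisfies all constraints. By Lemma 2, a budget of at most $2^{-M}\le2^{-N/2}$ is firmly accepted.

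**Step III: large covers give (b).** A point of cost below $1-C\delta$ has $\lambda>d\delta$. Every edge then contains a vertex $j$ with $s_j>\delta$, so these vertices form a cover. Therefore

$$V_\delta\ge(1-\gamma)M\ge\frac{1-\gamma}{1+\gamma}N>(1-\varepsilon_0)N.\qquad∎$$

Unless P = NP, Theorem 2 has two consequences.

(i) No polynomial-time algorithm always finds a feasible point cheaper than $v^{\mathrm{CVaR}}$ on the instances in (a), since such a point rules out (b). Bisection started from $v^{\mathrm{CVaR}}$ does guarantee a cost of at most $v^{\mathrm{CVaR}}$. This guarantee from [9] cannot be strengthened in polynomial time by any fraction of $v^{\mathrm{CVaR}}-v^{A\#}$.

(ii) Take $\varepsilon_0=0.01$ and $\delta=0.01/C$. No polynomial-time algorithm always reaches a cost below $0.99$ on the instances in (a), even if it may violate 99% of the samples arbitrarily and the rest by $\delta$.

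### 4.2 Matching ALSO-X# Requires Almost Complete Enumeration

The next lemma adapts the standard hiding-set argument (see, e.g., [10]) to calls.

**Lemma 3.** Let $\mathcal X_1,\dots,\mathcal X_K$ be compact sets that contain a compact set $\mathcal X_0$. Suppose that, for $i\ne j$, every segment from $\mathcal X_i\setminus\mathcal X_0$ to $\mathcal X_j\setminus\mathcal X_0$ meets $\mathcal X_0$. Consider the task of returning a point of $\mathcal X_i\setminus\mathcal X_0$ on input $\mathcal X_i$.

A deterministic algorithm needs at least $K-1$ calls in the worst case. A randomized algorithm with success probability at least $1/2$ needs at least $K/2-1$.

*Proof.* Consider a call $(\mathcal C,f)$ whose answer on $\mathcal X_0$ is $x_0$. Let $\mathcal D$ consist of those $x\in\mathcal C$ for which $(f(x),x)$ is lexicographically smaller than $(f(x_0),x_0)$. If $\mathcal X_0\cap\mathcal C$ is empty, let $\mathcal D=\mathcal C$.

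The set $\mathcal D$ is convex and misses $\mathcal X_0$, so it meets at most one $\mathcal X_i$. On every other $\mathcal X_j$, the call has the same answer as on $\mathcal X_0$.

Now run a deterministic algorithm for at most $T$ calls, using the answers for $\mathcal X_0$. This run agrees with the true run for all but at most $T$ inputs. The hypothesis makes the sets $\mathcal X_i\setminus\mathcal X_0$ disjoint, so the output of the run is correct for at most one further input. The algorithm thus succeeds on at most $T+1$ inputs. Averaging over the random bits gives the randomized bound. ∎

**Theorem 3.** Let $2\le k\le N-1$. There is a family of polyhedral single DRCCPs with $R=2N$ and $\delta=1/(2N)$ on which every deterministic algorithm that $\delta$-matches ALSO-X or ALSO-X# needs at least

$$\varepsilon\binom Nk-1$$

calls. Randomized algorithms with success probability at least $1/2$ need at least $\frac\varepsilon2\binom Nk-1$. Conversely, $\binom Nk$ calls solve any DRCCP satisfying A1 exactly.

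*Proof.* For the upper bound, make one call for each set of $k$ discarded samples.

For the lower bound, take (6) with $\ell=M=N-1$, $k_0=k-1$, $B=1$, $\mu=2$ and $\kappa=4^{-\ell-1}$. All scenario values are at most $2M+1\le R$. Let $\mathcal Y$ be the polytope obtained by adding $s_j\le1$ for $j\in[M]$ and $\sum_{j\in[M]}s_j=k_0$. For each $k_0$-subset $S$ of $[M]$, define

$$\mathcal U_S=\Big\{\text{points of }\mathcal Y\text{ with }\sum_{j\in[M]\setminus S}s_j<\tfrac12\Big\}.$$

On $\mathcal U_S$ we also have $\sum_{j\in S}(1-s_j)<1/2$, so $S=\{j\in[M]:s_j>1/2\}$. The sets $\mathcal U_S$ are therefore pairwise disjoint, and they are open in $\mathcal Y$. Put

$$\mathcal X_0=\mathcal Y\setminus\bigcup_S\mathcal U_S,\qquad\mathcal X_S=\mathcal X_0\cup\mathcal U_S.$$

Each $\mathcal X_S$ is a polytope, cut out of $\mathcal Y$ by the inequalities $\sum_{j\in[M]\setminus J}s_j\ge1/2$ for all $k_0$-subsets $J\ne S$. By connectedness, a segment joining two different sets $\mathcal U_S$ meets $\mathcal X_0$.

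The set $\mathcal X_S$ contains the point with $w=w^S$ and ordinary values $\mathbf 1_S$. By Lemma 2, both methods have finite value on it. A matching algorithm must therefore return a point with $V_\delta\le k$.

Since $s_0\ge1>\delta$, this point has at most $k_0$ ordinary values above $\delta$. As $M\delta<1/2$, it lies in some $\mathcal U_J$, and hence in $\mathcal X_S\setminus\mathcal X_0$. Apply Lemma 3 with $K=\binom{N-1}{k-1}=\varepsilon\binom Nk$. ∎

## 5 Weak ALSO-X# Can Be Matched, with Optimal Exponents

In Theorem 3, $\rho\le4N^3$. So no number of calls polynomial in $N$ and $\rho$ matches ALSO-X#. We now show that dropping the constraint $\beta\le0$ removes this obstruction.

### 5.1 A Replacement for Bisection

Let $t_L$ and $t_U$ be the minimum and maximum of $c^\top x$ over $\mathcal X$. For $t\ge t_L$, define

$$\psi_r(t)=\min\{T_r(x):x\in\mathcal X,\ c^\top x\le t\}.$$

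This function is nonincreasing, takes values in $[-rR,rR]$, and is constant for $t\ge t_U$. It is right-continuous by compactness, and it is convex when $\mathcal X$ is convex.

We use the identity $g_{(r+1)}=T_{r+1}-T_r$, which underlies the difference-of-convex treatment of value-at-risk in [21]. It suggests searching for budgets with

$$\psi_{r+1}(t)\le\psi_r(t).\tag{8}$$

Algorithm 1 does so by approximating $\psi_r$ with chords, in the manner of sandwich algorithms [17].

> **Algorithm 1** (convex $\mathcal X$; inputs $r$ and $\delta$)
>
> 1. Start with a list containing the interval $[t_L,t_U]$.
> 2. Remove an interval $[a,b]$ from the list. If $\psi_r(a)-2\psi_r(\frac{a+b}2)+\psi_r(b)>\delta$, add both of its halves to the list.
> 3. Otherwise, let $\chi$ be the chord of $\psi_r$ over $[a,b]$ (a constant if $a=b$), and solve
> $$\min\big\{c^\top x:\ x\in\mathcal X,\ c^\top x\le b,\ T_{r+1}(x)\le\chi(\max\{a,c^\top x\})\big\}.\tag{9}$$
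> 4. Repeat Steps 2–3 until the list is empty. Return the cheapest solution found.

Since $\chi$ is affine and nonincreasing, (9) is one call. The depth of the search is governed by

$$\Lambda_r=\min\big\{i\in\mathbb Z,\ i\ge1:\ \psi_r(t_L)-\psi_r\big(t_L+2^{-i}(t_U-t_L)\big)\le\delta\big\}.$$

This number is finite by right-continuity, and it is at most logarithmic in any Lipschitz constant of $\psi_r$.

On polyhedral instances, $\Lambda_r$ is polynomial in $n$, $m$, $N$ and the largest bit length of $\delta$ or a coefficient. Indeed, the breakpoints of $\psi_r$ are images of vertices of $\{(x,\nu):x\in\mathcal X,\ T_r(x)\le\nu\}$. These vertices have polynomial bit length, however many inequalities there are [18, Theorem 10.2].

**Theorem 4.** Assume A1. Let $r\in[N-1]$, $\delta\in(0,R]$ and $\rho_r=rR/\delta$, and suppose that some budget satisfies (8). One can find $x\in\mathcal X$ with $V_\delta(x)\le r$ whose cost is at most every such budget, using

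(a) $\lceil2\rho_r\rceil+1$ calls in general;

(b) $O(\Lambda_r\sqrt{\rho_r})$ calls if $\mathcal X$ is convex.

With $r=k$, both procedures $\delta$-match weak ALSO-X#. On explicit instances, Algorithm 1 does so in time $\sqrt\rho$ times a polynomial in the input length.

*Proof.* **Step I: accepted budgets satisfy (8).** Suppose that weak ALSO-X# accepts $t$ with solution $x^*$. Then $T_k(x^*)=\psi_k(t)$ and $g_{(k+1)}(x^*)\le0$. Hence $\psi_{k+1}(t)\le T_{k+1}(x^*)\le\psi_k(t)$.

**Step II: part (a).** For each level $\nu=-rR+i\delta$ with $i=0,\dots,\lceil2\rho_r\rceil$, find a cheapest $x^\nu\in\mathcal X$ with $T_{r+1}(x^\nu)\le\nu$, if one exists. Return the cheapest of these points that has $V_\delta\le r$.

Let $t$ satisfy (8), and choose a level $\nu\in[\psi_r(t),\psi_r(t)+\delta]$. By (8), $x^\nu$ exists and costs at most $t$. Thus $T_r(x^\nu)\ge\psi_r(t)$, and so $g_{(r+1)}(x^\nu)\le\nu-\psi_r(t)\le\delta$.

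**Step III: correctness of Algorithm 1.** On an interval that is not split, $\chi-\psi_r$ is concave, nonnegative, and at most $\delta/2$ at the midpoint. Hence $0\le\chi-\psi_r\le\delta$ on the whole interval. If $x$ is feasible for (9) and $t'=\max\{a,c^\top x\}$, then

$$T_{r+1}(x)\le\chi(t')\le\psi_r(t')+\delta\le T_r(x)+\delta.$$

So every candidate has $V_\delta\le r$.

Let $t$ satisfy (8). We may assume $t\le t_U$, so $t$ lies in an unsplit interval $[a,b]$. A point $y$ attaining $\psi_{r+1}(t)$ satisfies

$$T_{r+1}(y)\le\psi_r(t)\le\chi(t)\le\chi(\max\{a,c^\top y\}).$$

Thus $y$ is feasible for (9), and the output costs at most $t$.

**Step IV: the number of calls.** At a fixed depth of the subdivision, consider the halves of all dyadic intervals, from left to right. Let $d_1,d_2,\dots$ be the decreases of $\psi_r$ over these halves, padded with zeros. Convexity and monotonicity give $d_1\ge d_2\ge\dots\ge0$, and $\sum_jd_j\le2\rho_r\delta$.

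The $j$th interval can be split only if $d_{2j-1}-d_{2j}>\delta$. For $i=\lceil\sqrt{\rho_r}\rceil$,

$$\sum_{j>i}(d_{2j-1}-d_{2j})\le d_{2i+1}\le\frac{2\rho_r\delta}{2i+1}\le\sqrt{\rho_r}\,\delta.$$

So at most $2\sqrt{\rho_r}+1$ intervals are split at each depth. At depth $\Lambda_r$ we have $d_1\le\delta$, and nothing is split. Each processed interval takes $O(1)$ calls, which proves (b). On explicit instances, each call is a linear program of polynomial size. ∎

The same algorithm reaches the cost of ALSO-X# itself if the scenarios that are tight at the ALSO-X# solution may also be violated.

**Corollary 1.** Assume A1, and let $\mathcal X$ be convex.

(a) Suppose that ALSO-X or ALSO-X# accepts $t$ with a solution at which at most $h$ scenario values equal zero, where $k+h<N$. Then Algorithm 1 with $r=k+h$ returns a point of cost at most $t$ with $V_\delta\le k+h$.

(b) Suppose that the samples are i.i.d. with a density, that $a_i(x)\ne0$ for all $i$ and all $x\in\mathcal X$, and that $k+n<N$. Almost surely, Algorithm 1 with $r=k+n$ returns a point with $V_\delta\le k+n$ and cost at most $\min\{v^A,v^{A\#}\}$, whenever this minimum is finite.

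*Proof.* See Appendix A. ∎

Thus, for continuous data, an additional risk of $n/N$ suffices. In (a), the term $h$ cannot be replaced by $\alpha h$ for any fixed $\alpha<1$ by an algorithm polynomial in $\rho$ and the input length, unless P = NP. This follows from Theorem 2 with $2\varepsilon_0\le1-\alpha$, because then $k+\alpha h\le(1-\varepsilon_0)N$ for every $h\le N$. (The restriction $k+h<N$ only excludes the case in which (a) is trivial.)

### 5.2 The Exponents Are Optimal

SETH [7] implies that, for every $\eta>0$, satisfiability of CNF formulas with $\ell$ variables cannot be decided in time $2^{(1-\eta)\ell}$ times a polynomial in the formula length.

**Theorem 5.** Consider algorithms that $\delta$-match weak ALSO-X# on single DRCCPs. In (a) and (b), they may be randomized, with success probability at least $1/2$.

(a) There are polyhedral families with $\rho\to\infty$ and $\Lambda_k\le(\log\rho)^{O(1)}$ that require $\Omega(\sqrt\rho/\log^2\rho)$ calls.

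(b) There are families with finite $\mathcal X$ and $\rho\to\infty$ that require $\Omega(\rho/\log^2\rho)$ calls.

(c) Under SETH, for every $\eta\in(0,1/2)$, no deterministic algorithm for explicit instances runs in time $\rho^{1/2-\eta}$ times a polynomial in the input length.

*Proof.* In (a) and (b), let $M$ be even and put

$$k_0=M/2,\qquad N=M+1,\qquad k=k_0+1,\qquad K=\binom M{k_0}\ge\frac{2^M}N.$$

**Part (a).** Repeat the construction of Theorem 3 with $\kappa=1$ and $R=4^{M+1}+2M$. Lemma 2 now covers weak ALSO-X#, so at least $K/2-1$ calls are needed. Since $4^M\le\rho=O(M^24^M)$, this is $\Omega(\sqrt\rho/\log^2\rho)$. The dimension and the bit lengths are $O(M)$, so $\Lambda_k$ is polynomial in $M$.

**Part (b).** Use the variables $(u,s_0,\dots,s_M)$, with cost $u$ and scenario values $s_0,\dots,s_M$ as in (5). List the $k_0$-subsets of $[M]$ as $S_1,\dots,S_K$. Let $y^i$ be the point with

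$$u=i,\qquad s_0=1+\frac{M(K-i)}K,\qquad(s_1,\dots,s_M)=\mathbf 1_{S_i}.$$

Put $\alpha=1/(2K)$, $\delta=\alpha/2$ and $R=N$. For $i<j$, let $y^{ij}=(1-\alpha)y^i+\alpha y^j$. Let $\mathcal X_0$ be the set of all $y^{ij}$, and let $\mathcal X_l=\mathcal X_0\cup\{y^l\}$.

The point $y^{ij}$ has $s_0\ge1$, and its ordinary values are at least $\alpha$ on $S_i\cup S_j$. So $V_\delta(y^{ij})\ge k+1$. Hence $y^l$ is the only point of $\mathcal X_l$ with $V_\delta\le k$, and the hypothesis of Lemma 3 holds.

It remains to check that budget $l$ is firmly accepted on $\mathcal X_l$. If $y^{ij}$ costs at most $l$, then $i\le l-1$. Since $\alpha(j-i)\le1/2$, this gives $s_0(y^{ij})\ge s_0(y^l)+M/(2K)$. Therefore

$$T_k(y^{ij})\ge s_0(y^{ij})+(1-\alpha)k_0\ge T_k(y^l)+\frac{M-k_0}{2K}.$$

So the feasible point $y^l$ is the unique lower-level minimizer. Lemma 3 gives $K/2-1$ calls. The claim follows from $2^M\le\rho\le4N^2K$.

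**Part (c).** Given a CNF formula on $\ell$ variables, take the steered instance with $M=2\ell$, $k_0=\ell$, $B=\kappa=1$ and $\mu=2$. Associate $s_i$ with the $i$th variable and $s_{\ell+i}$ with its negation. The side constraints are $s_i+s_{\ell+i}=1$ for each $i$ and, for each clause, that the values of its distinct literals sum to at least 1. Let $\delta=1/(3\ell)$ and $R=4^{\ell+1}+4\ell$, so that $\rho=O(\ell^24^\ell)$.

Suppose that the formula is satisfiable, and let $S$ be the set of true variables in a satisfying assignment. Take $w=w^S$, and give each literal its truth value. This point satisfies all constraints, and $w^S$ has exactly $\ell$ positive coordinates. By Lemma 2, $v^{A\underline{\#}}<\infty$.

Conversely, consider any point with $V_\delta\le\ell+1$. We have $s_0>\delta$, and each complementary pair has a value of at least $1/2$. So exactly one literal in each pair exceeds $\delta$. Every clause contains a literal of value at least $1/(2\ell)>\delta$. Hence the literals above $\delta$ form a satisfying assignment.

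Run the supposed algorithm up to its time bound and check its output. This decides satisfiability in time $2^{(1-2\eta)\ell}$ times a polynomial, contradicting SETH. ∎

### 5.3 Summary of Comparisons

The table gives the worst-case number of calls that a deterministic algorithm needs to $\delta$-match each value.

| Value | Set $\mathcal X$ | Lower bound | Upper bound |
|---|---|---|---|
| $v^{\mathrm{CVaR}}$ | compact | – | $1$ |
| $v^{A\underline{\#}}$ | compact and convex | $\Omega(\sqrt\rho/\log^2\rho)$ | $O(\Lambda_k\sqrt\rho)$ |
| $v^{A\underline{\#}}$ | compact | $\Omega(\rho/\log^2\rho)$ | $\lceil2\rho\rceil+1$ |
| $v^{A\#}$, $v^A$, $v^*$ | either class | $\varepsilon\binom Nk-1$, already with $\rho\le4N^3$ | $\binom Nk$ |

## 6 Extensions: Type $q$-Wasserstein Ambiguity Sets

For $q<\infty$, the lower-level objective of both forms of ALSO-X# for a single DRCCP is

$$\sup_{\mathbb P\in\mathcal P_q(\theta)}\big\{\varepsilon\beta+\mathbb E_{\mathbb P}(a_1(x)^\top\tilde\xi-b_1(x)-\beta)_+\big\},$$

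and the upper level checks the constraint in (1). By Wasserstein duality [9, Appendix B], for $\theta>0$ this objective equals

$$\inf_{\pi\ge0}\Big\{\varepsilon\beta+\pi\theta^q+\frac1N\sum_{j\in[N]}\big(a_1(x)^\top\zeta^j-b_1(x)+P(\pi)-\beta\big)_+\Big\},\tag{10}$$

where $P(\pi)=\sup_{y\ge0}\{\|a_1(x)\|_*\,y-\pi y^q\}$.

Theorem 4 has no polynomial-time analogue in this setting unless P = NP.

**Theorem 6.** Fix $q\in[1,\infty)$, $\alpha\in(0,1]$ and $\varepsilon\in\{1/2,1/3,\dots\}$. There are constants $\theta,\delta,C>0$ with the following property. Consider explicit single DRCCPs under $\mathcal P_q(\theta)$ for which $\|a_1(x)\|_*=C$ and $|a_1(x)^\top\zeta^j-b_1(x)|\le C$ on $\mathcal X$. It is NP-hard to distinguish the following cases.

(a) ALSO-X# and weak ALSO-X# firmly accept some $t\le1/4$.

(b) Every $x\in\mathcal X$ of cost below $1/2$ has $\mathbb P\{a_1(x)^\top\tilde\xi>b_1(x)+\delta\}>\varepsilon$ for some $\mathbb P\in\mathcal P_q(\alpha\theta)$.

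*Proof.* Choose a rational $\gamma\in(0,1/4)$ with $6(3\gamma\varepsilon)^{1/q}\le\alpha\varepsilon$. From the proof of Theorem 2 with this $\gamma$, take the constants $d$ and $C$, the polytope, the map $a_1$, and the $N_1=M+B$ samples. Add samples at the origin until $N=N_1/\varepsilon$. Set

$$b_1=\delta=\frac1{4d},\qquad\theta=\frac{\varepsilon b_1}{2C}.$$

**Step I: both lower levels minimize $H(w)$.** Only those $\pi$ with $P(\pi)<\infty$ matter in (10). Substituting $\beta=P(\pi)-b_1+\beta'$ turns the expression in braces into

$$\big[\pi\theta^q+\varepsilon P(\pi)\big]-\varepsilon b_1+\frac1N\Big[N_1\beta'+\sum_{j\in[N]}(a_1^\top\zeta^j-\beta')_+\Big].$$

All values $a_1^\top\zeta^j$ are nonnegative, and at most $N_1$ are positive. So the second bracket has minimum $H(w)$, attained at $\beta'=0$.

Let $y_0=\theta\varepsilon^{-1/q}$. Taking $y=y_0$ in the definition of $P$ shows that the first bracket is at least $\varepsilon Cy_0$. Equality holds at $\pi=C/(qy_0^{q-1})$, where

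$$P(\pi)=(1-1/q)Cy_0\le C\theta/\varepsilon=b_1/2.$$

The resulting $\beta$ is negative. The sign constraint therefore has no effect, and both methods minimize $H(w)$ within the budget.

**Step II: a small cover gives (a).** Take $S$ as in Step II of Theorem 2. Its budget is at most $2^{-M}\le1/4$. By (7), every lower-level solution has $w=w^S$. The samples with $a_1^\top\zeta^j>0$ then have total mass at most $2B/N\le\varepsilon/2$.

A distribution with violation probability above $\varepsilon$ must move more than $\varepsilon/2$ of the remaining mass by more than $b_1/C$. Its distance from the empirical distribution exceeds $(\varepsilon/2)^{1/q}b_1/C\ge\theta$. So every lower-level solution is feasible.

**Step III: large covers give (b).** A point of cost below $1/2$ has $\lambda>1/2$. Hence the vertices with $s_j>1/(2d)=b_1+\delta$ form a cover, and their samples have mass above $(1-2\gamma)\varepsilon$.

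Move mass $3\gamma\varepsilon\le1-\varepsilon$ from the origin by $3b_1/C$ along the last coordinate. The moved mass has $a_1^\top\xi=3b_1>b_1+\delta$, so the violation probability now exceeds $\varepsilon$. The Wasserstein distance is at most

$$(3\gamma\varepsilon)^{1/q}\,\frac{3b_1}C=\frac{6(3\gamma\varepsilon)^{1/q}}\varepsilon\,\theta\le\alpha\theta.\qquad∎$$

## 7 Conclusion

Under A1 and type ∞-Wasserstein ambiguity, the two middle values in (2) have very different computational costs. Weak ALSO-X# can be matched with a number of convex programs polynomial in $\rho$, and we determined the optimal exponents for convex and general deterministic sets. Adding the constraint $\beta\le0$ makes matching almost as expensive, in the worst case, as enumerating all sets of discarded samples. In polynomial time, no part of the improvement of ALSO-X# over the CVaR approximation can be guaranteed in general, unless P = NP.

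It remains open whether ALSO-X# can be matched efficiently on structured classes, such as a box with one nonnegative knapsack constraint.

## Appendix A. Proof of Corollary 1

**Part (a).** Let $(x^*,\beta^*)$ be the accepted solution, and let $r=k+h$. For $j\in[N]$, define

$$\phi_j(\beta)=\min\{L_j(x,\beta):x\in\mathcal X,\ c^\top x\le t\}.$$

These functions are convex because $\mathcal X$ is convex. We first find $\beta_0<0$ with $\phi_r(\beta_0)\le\phi_r(0)$.

*Case I: $\beta^*<0$.* Optimality gives $\phi_k(\beta^*)\le\phi_k(0)$. Since $\phi_r(\beta)=\phi_k(\beta)+h\beta$, we can take $\beta_0=\beta^*$.

*Case II: $\beta^*=0$.* Here $x^*$ attains $\phi_r(0)=\phi_k(0)$, and at most $r$ of its scenario values are nonnegative. So for $\beta_0<0$ close enough to zero,

$$\phi_r(\beta_0)\le L_r(x^*,\beta_0)\le L_r(x^*,0)=\phi_r(0).$$

In both cases, convexity gives $\phi_r(\beta)\ge\phi_r(0)$ for all $\beta\ge0$. Hence

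$$\psi_r(t)=\inf_{\beta\le0}\phi_r(\beta)\ge\inf_{\beta\le0}\{\phi_r(\beta)+\beta\}\ge\psi_{r+1}(t).$$

This is (8), and Theorem 4 applies.

**Part (b).** By (a), it suffices to show that almost surely no $x\in\mathcal X$ has $n+1$ scenario values equal to zero.

Suppose that such an $x$ exists. For each of these $n+1$ samples, choose a constraint $i$ that attains the maximum in $g_j(x)$, and choose a nonzero coordinate of $a_i(x)$. The equation

$$\theta\|a_i(x)\|_*+a_i(x)^\top\zeta^j=b_i(x)$$

expresses the corresponding coordinate of $\zeta^j$ as a locally Lipschitz function of $x$ and of the other $m-1$ coordinates.

The $n+1$ samples, viewed as one point of $\mathbb R^{(n+1)m}$, therefore lie in a locally Lipschitz image of an open set of dimension

$$n+(n+1)(m-1)=(n+1)m-1.$$

Such an image has Lebesgue measure zero. There are finitely many choices of samples, constraints and coordinates, so the event has probability zero. ∎
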